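\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convexified Matching Attains the Minimax Rate\\ for Individualized Inference}
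\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convexified matching method of Hur and Liang imputes each counterfactual outcome by a convex combination of control outcomes. It is coherent: the individual effects average exactly to a prescribed aggregate estimate. We determine its statistical accuracy with $N$ units and $d$ continuous covariates. For every smooth nondegenerate kernel, including the linear one, coherence turns the method into a second-order local smoother of bandwidth $\lambda^{1/4}$, where $\lambda$ is the entropic regularization. With $\lambda\asymp N^{-4/(d+4)}$, it attains the minimax rate $N^{-2/(d+4)}$ for twice differentiable regression functions, exactly at a typical treated unit and up to logarithms in mean square for the standard nonlinear kernels. We obtain individual confidence intervals of this length without assuming Gaussian errors or a correctly specified kernel. For $d\ge5$, the method is consistent if and only if $\lambda\to0$ and $N\lambda^{d/4}\to\infty$, which excludes the previously proposed choice $\lambda\asymp1/N$. Finally, no coherent convex weights chosen from the covariates can improve on the rate, even when the regression function is linear. In particular, the entropic program minimizes the average squared interval length over all couplings, up to logarithms.
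\end{abstract}

{\small\textbf{\textit{Keywords---}} Matching, synthetic control, individualized inference, minimax rate, weak optimal transport, entropic regularization.}

\section{Introduction}

A program evaluation often has two audiences. One asks whether the program worked on average, and the other asks for whom it worked. The two answers should agree, in the sense that the individual estimates average to the reported aggregate. We call this property \emph{coherence}. It is also desirable that each imputed counterfactual be a convex combination of observed control outcomes, with weights fixed before any outcome is seen. How accurate can individual estimates be under both requirements?

Hur and Liang \cite{HL} proposed a method that meets both, called convexified matching or Kernel Synthetic Coupling. It builds a synthetic control for every treated unit, prescribes the total weight of every control unit, and adds an entropy penalty of strength $\lambda$. They gave fast algorithms and bias-aware intervals. They also argued that, if all weights are of order $1/N$, the program with $\lambda\asymp1/N$ approximately minimizes the average squared length of the intervals. Their analysis does not say whether the intervals shrink or whether the imputations are consistent. Neither is obvious. With the linear kernel, the objective has no term that favors nearby donors, and with any kernel each weight depends on the entire sample through a nonlinear program.

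Large-sample theory for matching mostly concerns aggregates. This includes nearest neighbor matching \cite{AI,LDH}, kernel optimal matching \cite{Kallus}, and transport-based weighting \cite{Dunipace,GX}. Jin \cite{Jin} recently showed that optimal pair matching has root-$N$ negligible aggregate imbalance when $d\le3$, and that this can fail when $d\ge4$. Abadie and L'Hour \cite{AL} construct unit-level synthetic controls, but impose locality by a distance penalty and do not link the units. We show that in convexified matching, locality follows from coherence. A typical treated unit draws on about $N\lambda^{d/4}$ donors within distance $\lambda^{1/4}$, and its bias is at most of order $\lambda^{1/2}$. This gives the minimax rate of Stone \cite{Stone}, and a sharp threshold for consistency when $d\ge5$; see Section~\ref{sec:imputation}. The covariate density need not be smooth, continuous, or bounded below.

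In the language of optimal transport, convexified matching is an entropic version of the barycentric weak transport problem of \cite{GRST}. Duality and convergence for fixed marginals are studied in \cite{BPRS,CMS}. For a fixed quadratic cost, statistical results with vanishing regularization appear in \cite{PNW,WR}. Here the effective cost is itself part of the solution. Our first tool is a deterministic inequality that bounds the largest weight of each unit, on average, in terms of its covariate imbalance. The closest result we know is due to Stromme \cite{Stromme}, who bounds the squared $L^2$ norm of the entropic density for a Lipschitz cost by a covering number at the scale of the regularization. For smooth costs, we bound the columnwise maximum by a covering number at the square root of that scale. Both improvements are needed for inference at the optimal rate.

Section~\ref{sec:inference} turns to confidence intervals. We prove a central limit theorem for individual imputations, which gives valid intervals under heteroskedastic, non-Gaussian errors. We then establish the efficiency property that motivated the method, with a different $\lambda$: among all coherent convex weights, convexified matching has the smallest average squared interval length up to a power of $\log N$. The lower bound shows that coherent convex weights cannot exploit smoothness beyond two derivatives, or even linearity.

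To our knowledge, these are the first consistency, rate, and distributional results for the method. Together they answer the opening question. Coherence and convexity cost nothing in rate for twice differentiable regression functions, and they rule out any faster rate for simpler ones.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\|\cdot\|$ for the norm of the Hilbert space $\cH$, and $\|\cdot\|_2,\|\cdot\|_\infty$ for norms of weight vectors. The integral of $f$ against a measure $\mu$ is $\mu(f)$. Throughout, $\cX\subset\R^d$ is a closed ball. The class $\cF_M$ consists of the $C^2$ functions on $\cX$ whose value, gradient, and Hessian (in operator norm) are bounded by $M$. Positive constants $c,C$ do not depend on $N$ or $\lambda$ and may change from line to line.

\section{Imputation: Bandwidth and Rates}
\label{sec:imputation}

\subsection{Setup}

\paragraph{The Method}
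There are $N_t$ treated units $j\in\cT$ and $N_c$ control units $i\in\cC$, with covariates in $\cX$. Let $N=N_t+N_c$, let $\bX$ collect the covariates, and abbreviate $\avg_j=N_t^{-1}\sum_{j\in\cT}$. Let $k$ be a kernel on $\cX$ with reproducing kernel Hilbert space $\cH$ and feature map $\phi(x)=k(x,\cdot)$, and put $\phi_i=\phi(X_i)$. Given positive weights $(w_i)_{i\in\cC}$ summing to one, define
\[
\Pi=\Big\{p\in\R_+^{N_c\times N_t}:\ \sum_{i\in\cC}p_{ij}=1\ \ \forall j\in\cT,\quad \avg_j p_{ij}=w_i\ \ \forall i\in\cC\Big\}.
\]
We call the elements of $\Pi$ couplings, since $p/N_t$ is a joint law of $(i,j)$ with prescribed marginals. Write $p_j$ for the $j$-th column, and set
\[
r_j(p)=\phi_j-\sum_i p_{ij}\phi_i,\qquad B(p)=\avg_j\|r_j(p)\|^2,\qquad I(p)=\avg_j\sum_i p_{ij}\log\frac{p_{ij}}{w_i}.
\]
Convexified matching is
\begin{equation}
\label{eq:ksc}
\hp=\argmin_{p\in\Pi}\ \tfrac12B(p)+\lambda I(p),\qquad \hY_j=\sum_{i\in\cC}\hp_{ij}Y_i .
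\end{equation}
The objective differs from that of \cite{HL} by a constant on $\Pi$. Coherence is the identity $\avg_j(Y_j-\hY_j)=\avg_jY_j-\sum_iw_iY_i$. We also use
\[
s_j(p)=\sum_i p_{ij}|X_i-X_j|^2,\qquad \Delta_j(p)=\Big|X_j-\sum_ip_{ij}X_i\Big|+\tfrac12s_j(p),
\]
and omit the argument when $p=\hp$. By Taylor's theorem,
\begin{equation}
\label{eq:taylor}
\Big|\sum_i p_{ij}f(X_i)-f(X_j)\Big|\le M\Delta_j(p)\qquad\forall f\in\cF_M.
\end{equation}

\paragraph{The Model}
The dimension is fixed, $N_t\asymp N_c\to\infty$, and $\lambda=\lambda_N>0$ is deterministic. The following assumptions are in force throughout.

\begin{assumption}
\label{as:kernel}
The map $\phi\colon\cX\to\cH$ is $C^2$, and $\|\phi(x)-\phi(y)\|\ge c|x-y|$.
\end{assumption}

\begin{assumption}
\label{as:design}
The covariates are independent, with law $\mu$ for treated units and $\nu$ for controls. The law $\mu$ has a bounded Lebesgue density, and $\omega=d\mu/d\nu$ exists, is positive, and is bounded. The weights $w$ are functions of $\bX$, and
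\[
\max_{i\in\cC}\Big|\frac{N_cw_i}{\omega(X_i)}-1\Big|=O_P(\eta_N)\quad\text{for some }\eta_N=o(N^{-2/(d+4)}).
\]
\end{assumption}

\begin{assumption}
\label{as:noise}
Control outcomes satisfy $Y_i=f_0(X_i)+e_i$. Given $\bX$, the errors are independent and centered, with variances at least $c$ and fourth moments at most $C$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:kernel} covers the linear kernel, the polynomial kernels $(1+\langle x,y\rangle)^m$, and the Gaussian kernel. The condition on $w$ holds with $\eta_N=0$ for uniform weights in a randomized experiment. It holds with $\eta_N=N^{-1/2}$ for normalized propensity odds from a correctly specified logistic regression, and it leaves room for nonparametric estimates. We do not assume $f_0\in\cH$.
\end{remark}

Let $J$ be drawn uniformly from $\cT$, independently of the data. We call $J$ a \emph{typical} unit, because an $O_P$ bound for $J$ holds for all but an arbitrarily small fraction of the treated units. Finally, put
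\[
\rho_N=\begin{cases}N^{-1/2}\log^2N,&d\le4,\\ N^{-2/d},&d\ge5,\end{cases}
\qquad\qquad b_N=\sqrt\lambda+\rho_N+\eta_N .
\]
In every dimension, $\rho_N=o(N^{-2/(d+4)})$.

\subsection{The Effective Bandwidth}

Units that are well balanced cannot, on average, rely heavily on any single donor. This holds for every data set.

\begin{proposition}
\label{prop:deloc}
There is $C$, depending only on $\phi$ and $\cX$, such that for all covariates in $\cX$, all $w$, and all $\lambda,t>0$,
\[
\avg_j\ \mathbf 1\{\|r_j\|\le t\}\,\max_{i\in\cC}\frac{\hp_{ij}}{w_i}\ \le\ C\Big(1+\frac t\lambda\Big)^{d/2}.
\]
\end{proposition}

The next theorem supplies the relevant value of $t$.

\begin{theorem}
\label{thm:weights}
For any sequence $\lambda\le1$,
\begin{gather}
B(\hp)=O_P(b_N^2),\qquad \avg_j s_j=O_P(b_N),\qquad \avg_j\Delta_j=O_P(b_N),\label{eq:bias}\\
\|\hp_J\|_\infty=O_P\big(N^{-1}(b_N/\lambda)^{d/2}\big),\qquad \|\hp_J\|_2^{-2}=O_P\big(Nb_N^{d/2}\big).\label{eq:var}
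\end{gather}
\end{theorem}

Suppose $\sqrt\lambda\ge\rho_N+\eta_N$. Since $\|\hp_J\|_2^2\le\|\hp_J\|_\infty$, the bounds in \eqref{eq:var} match, and both quantities have exact order $1/(N\lambda^{d/4})$. The donors lie within distance of order $\lambda^{1/4}$, and the bias is at most of the order of the square of that distance. This is the behavior of a second-order smoother with bandwidth $\lambda^{1/4}$.

\subsection{Minimax Rate and Consistency Threshold}

We call the method \emph{consistent} if $\hY_J-f_0(X_J)\to0$ in probability for every $f_0\in C^2(\cX)$.

\begin{theorem}
\label{thm:rate}
Fix $M>0$.
\begin{enumerate}
\item[(i)] If $\lambda\asymp N^{-4/(d+4)}$, then
\[
\sup_{f_0\in\cF_M}\E\big[(\hY_J-f_0(X_J))^2\mid\bX,J\big]=O_P\big(N^{-4/(d+4)}\big).
\]
\item[(ii)] Under standard normal errors, every estimator $\widetilde Y_J$ based on $\bX$, $J$, and the control outcomes satisfies $\sup_{f_0\in\cF_M}\P(|\widetilde Y_J-f_0(X_J)|\ge cN^{-2/(d+4)})\ge c$.
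\item[(iii)] Let $d\ge5$ and $\eta_N=O(\rho_N)$. The method is consistent if and only if $\lambda\to0$ and $N\lambda^{d/4}\to\infty$. If $N\lambda^{d/4}$ is bounded, convergence fails for every $f_0$.
\end{enumerate}
\end{theorem}

Part (ii) is the classical lower bound \cite{Stone}, stated for a typical unit.

\begin{remark}
The choice $\lambda\asymp1/N$ in \cite{HL} rests on the premise that $N\|\hp_j\|_\infty$ is bounded. By \eqref{eq:var}, this premise fails whenever $\lambda\to0$. Take $\lambda\asymp1/N$ and $\eta_N=O(\rho_N)$. For $d\le3$, the conditional variance of $\hY_J$ is $N^{d/4-1}$ up to logarithms, which is polynomially larger than the optimum. For $d=4$, it is at least of order $\log^{-4}N$. For $d\ge5$, it does not tend to zero.
\end{remark}

\section{Inference: Coverage and Efficiency}
\label{sec:inference}

\subsection{Coverage}

For $A\ge0$, define the standard error and interval
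\[
\se_j^2=\sum_{i\in\cC}\hp_{ij}^2(Y_i-\hY_j)^2,\qquad \mathrm{CI}_j(A)=\hY_j\pm\big(A\Delta_j+z_{1-\alpha/2}\,\se_j\big).
\]
This is a bias-aware interval in the sense of \cite{AK,HL}. It requires no auxiliary regression.

\begin{theorem}
\label{thm:ci}
Suppose $\lambda\to0$ and $\sqrt\lambda/(\rho_N+\eta_N)\to\infty$. The following hold uniformly over $f_0\in\cF_M$.
\begin{enumerate}
\item[(i)] With $\Phi$ the standard normal distribution function,
\[
\sup_{t\in\R}\Big|\P\Big(\frac{\hY_J-\E[\hY_J\mid\bX,J]}{\se_J}\le t\ \Big|\ \bX,J\Big)-\Phi(t)\Big|=o_P(1).
\]
\item[(ii)] $\P(f_0(X_J)\in\mathrm{CI}_J(M)\mid\bX,J)\ge1-\alpha-o_P(1)$. If $\lambda\asymp N^{-4/(d+4)}$, this interval has length $O_P(N^{-2/(d+4)})$.
\item[(iii)] If $\lambda=o(N^{-4/(d+4)})$, then $\P(f_0(X_J)\in\mathrm{CI}_J(A)\mid\bX,J)=1-\alpha+o_P(1)$ for every fixed $A\ge0$.
\end{enumerate}
\end{theorem}

In (iii) one may take $A=0$, so the analyst needs no bound on $f_0$.

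\subsection{Efficiency and the Price of Coherence}

For $f_0\in\cH$ and errors of common variance $\sigma_0^2$, the interval of \cite{HL} built from a coupling $p$ has length
\[
\mathrm{Len}_j(p)=2\|f_0\|\,\|r_j(p)\|+2z_{1-\alpha/2}\,\sigma_0\|p_j\|_2 .
\]
For fixed $f_0\ne0$, the criterion $\avg_j\mathrm{Len}_j(p)^2$ is within constant factors of
\[
Q(p)=B(p)+\avg_j\|p_j\|_2^2 .
\]
Theorem~\ref{thm:weights} does not control $Q(\hp)$, because a small fraction of units with very few donors could dominate the average. The next theorem rules this out. In low dimensions we use one more condition.

\begin{assumption}
\label{as:low}
If $d\le3$, then $\mu$ and $\nu$ are supported on the same convex body, their densities are bounded above and away from zero on it, and $\omega$ is Lipschitz there.
\end{assumption}

\begin{theorem}
\label{thm:eff}
Let $\gamma=\max(3,d/2)$.
\begin{enumerate}
\item[(i)] There is $K_N=O_P(1)$ such that $Q(p)\ge N^{-4/(d+4)}/K_N$ for all $p\in\Pi$. Moreover, for every $p\in\Pi$ that is a function of $\bX$,
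\[
\max_{f_0\in\{x_1,\dots,x_d\}}\E\Big[\avg_j\Big(\sum_ip_{ij}Y_i-f_0(X_j)\Big)^2\ \Big|\ \bX\Big]\ge N^{-4/(d+4)}/K_N ,
\]
where the maximum is over the coordinate functions.
\item[(ii)] Under Assumption~\ref{as:low}, if $\lambda\asymp N^{-4/(d+4)}$, then
\[
Q(\hp)=O_P\big(N^{-4/(d+4)}\log^\gamma N\big).
\]
The same bound holds for $\E[\avg_j(\hY_j-f_0(X_j))^2\mid\bX]$, uniformly over $\|f_0\|\le M$. It holds uniformly over $\cF_M$ if $k(x,x)$ is constant or $\cH$ contains the quadratic polynomials.
\end{enumerate}
\end{theorem}

\begin{remark}
The last condition covers the Gaussian kernel and polynomial kernels of degree at least two. The criterion $Q$ does not involve outcomes, and the proof bounds the mean squared error by a multiple of $Q$. One can therefore choose $\lambda$ at the design stage, by minimizing $Q(\hp)$ over the powers of two in $[1/N,1]$, and retain all conclusions of (ii).
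\end{remark}

\begin{remark}
Part (i) is a cost of the two requirements together. In a randomized experiment with linear $f_0$, least squares predictions can be shifted by a constant to be coherent. Their mean squared error is then $O_P(1/N)$, but some of their weights are negative. With nonnegative weights, a synthetic control that matches $X_j$ using distant donors inflates the second moment of the covariates. Coherence leaves almost no room for such inflation, so the donors must be close, and hence few.
\end{remark}

\section{Conclusion}

Convexified matching is a nonparametric smoother whose locality comes from its aggregate constraint and whose bandwidth is the fourth root of its regularization. Tuned at $\lambda\asymp N^{-4/(d+4)}$, it gives rate-optimal individual estimates and intervals while reproducing the prescribed aggregate exactly. Three questions remain open here. We do not know whether the logarithm in Theorem~\ref{thm:eff}(ii) is necessary. For $d\le4$, Theorem~\ref{thm:weights} gives sufficient conditions for consistency but no characterization. Covariates with discrete components are not covered.

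\begin{thebibliography}{99}\small
\bibitem{AI} A. Abadie and G. W. Imbens. Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 2006.
\bibitem{AL} A. Abadie and J. L'Hour. A penalized synthetic control estimator for disaggregated data. \emph{J. Amer. Statist. Assoc.} 116, 2021.
\bibitem{AK} T. B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica} 86, 2018.
\bibitem{BPRS} M. Beiglb\"ock, G. Pammer, L. Riess, and S. Schrott. The fundamental theorem of weak optimal transport. arXiv:2501.16316, 2025.
\bibitem{BGN} E. Bernton, P. Ghosal, and M. Nutz. Entropic optimal transport: geometry and large deviations. \emph{Duke Math. J.} 171, 2022.
\bibitem{Bronshtein} E. M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{CDPS} G. Carlier, V. Duval, G. Peyr\'e, and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49, 2017.
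\bibitem{CMS} G. Carlier, H. Malamut, and M. Sylvestre. Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211, 2025.
\bibitem{CPT} G. Carlier, P. Pegon, and L. Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations} 62, 2023.
\bibitem{Dunipace} E. Dunipace. Optimal transport weights for causal inference. arXiv:2109.01991, 2021.
\bibitem{EN} S. Eckstein and M. Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.} 49, 2024.
\bibitem{GTS} N. Garc\'ia Trillos and D. Slep\v{c}ev. On the rate of convergence of empirical measures in $\infty$-transportation distance. \emph{Canad. J. Math.} 67, 2015.
\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273, 2017.
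\bibitem{GX} F. Gunsilius and Y. Xu. Matching for causal effects via multimarginal unbalanced optimal transport. arXiv:2112.04398, 2021.
\bibitem{HL} Y. Hur and T. Liang. A convexified matching approach to imputation and individualized inference. arXiv:2407.05372, 2024.
\bibitem{Jin} Y. Jin. When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873, 2026.
\bibitem{Kallus} N. Kallus. Generalized optimal matching methods for causal inference. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{LDH} Z. Lin, P. Ding, and F. Han. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2023.
\bibitem{MS} H. Malamut and M. Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940, 2023.
\bibitem{MNW} T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.} 34, 2024.
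\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{PNW} A.-A. Pooladian and J. Niles-Weed. Entropic estimation of optimal transport maps. arXiv:2109.12004, 2021.
\bibitem{Stone} C. J. Stone. Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1980.
\bibitem{Stromme} A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WR} C. L. Wormell and S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. \emph{SIAM J. Numer. Anal.} 59, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

The letter $K\ge1$ denotes a function of $\bX$ that is $O_P(1)$ and may change from line to line. Define
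\[
\mu_t=\avg_j\delta_{X_j},\qquad \mu_c=\sum_iw_i\delta_{X_i},\qquad \widetilde\mu_c=\frac1{N_c}\sum_i\omega(X_i)\delta_{X_i}.
\]
Both $\mu_t$ and $\widetilde\mu_c$ have mean $\mu$, and $\max_iw_i\le K/N$. Fix $C_0\ge1$ such that, for all $\theta\in\cH$, the gradient and Hessian of $x\mapsto\langle\theta,\phi(x)\rangle$ are bounded by $C_0\|\theta\|$ on $\cX$. Set
\[
\eps=\sqrt\lambda,\qquad\theta_j=r_j/\eps,\qquad q_{ij}=\hp_{ij}/w_i .
\]
The minimizer in \eqref{eq:ksc} has positive entries \cite[Proposition 2]{HL}. Its first-order conditions give numbers $a_j,u_i$ with
\begin{equation}
\label{eq:gibbs}
q_{ij}=\exp\Big(\frac{\langle\theta_j,\phi_i\rangle-a_j-u_i}{\eps}\Big),\qquad\avg_jq_{ij}=1 .
\end{equation}
These are also the optimality conditions for minimizing the convex function $\eps^{-1}\avg_j\langle\theta_j,r_j(p)\rangle+I(p)$ over $\Pi$, with $\theta$ held fixed. Hence
\begin{equation}
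\label{eq:linearized}
\avg_j\|\theta_j\|^2+I(\hp)\le\eps^{-1}\avg_j\langle\theta_j,r_j(p)\rangle+I(p)\qquad\forall p\in\Pi .
\end{equation}

\subsection{Proof of Proposition \ref{prop:deloc}}

We group pairs of units by a version of Minty's coordinates \cite{Minty}. These coordinates are used in entropic transport in \cite{CPT,EN,MS}.

\begin{lemma}
\label{lem:labels}
For $R>0$, the pairs $(i,j)$ with $\|\theta_j\|\le R$ can be divided into at most $C(1+R/\eps)^{d/2}$ classes so that any $(i,j),(i',j')$ in the same class satisfy
\begin{equation}
\label{eq:swap}
\langle\theta_j-\theta_{j'},\phi_i-\phi_{i'}\rangle\le d\eps/4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g_j=\langle\theta_j,\phi(\cdot)\rangle$ and $\zeta_{ij}=\nabla g_j(X_i)+2C_0RX_i\in\R^d$. Classify $(i,j)$ by the cube containing $\zeta_{ij}$ in a grid of side $\sqrt{R\eps}$. Since $|\zeta_{ij}|\le CR$, the number of classes is as stated. Put $h=X_i-X_{i'}$. Expanding $g_j$ at $X_i$ and $g_{j'}$ at $X_{i'}$ bounds the left side of \eqref{eq:swap} by
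\[
\langle\nabla g_j(X_i)-\nabla g_{j'}(X_{i'}),h\rangle+C_0R|h|^2
=\langle\zeta_{ij}-\zeta_{i'j'},h\rangle-C_0R|h|^2
\le\frac{|\zeta_{ij}-\zeta_{i'j'}|^2}{4C_0R}.
\]
Within a cube, $|\zeta_{ij}-\zeta_{i'j'}|^2\le dR\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deloc}]
Take $R=t/\eps$, so that $R/\eps=t/\lambda$. For each $j$ with $\|\theta_j\|\le R$, let $i(j)$ maximize $q_{ij}$ over $i$, and assign $j$ to the class of $(i(j),j)$. Let $j,j'$ share a class. The terms $a_j,u_i$ in \eqref{eq:gibbs} cancel from cross ratios, a property called cyclical invariance in \cite{BGN}. Thus \eqref{eq:swap} gives
\[
q_{i(j)j}\,q_{i(j')j'}\le e^{d/4}q_{i(j')j}\,q_{i(j)j'}\le e^{d/4}q_{i(j)j}\,q_{i(j)j'},
\]
and so $\max_iq_{ij'}\le e^{d/4}q_{i(j)j'}$. Fix $j$, sum over $j'$ in its class, and divide by $N_t$. Since $\avg_{j'}q_{i(j)j'}=1$, each class contributes at most $e^{d/4}$.
\end{proof}

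\subsection{Proof of Theorem \ref{thm:weights}}

We begin with facts that hold for all couplings. Let $n_j(t)$ be the number of controls within distance $t$ of $X_j$. Since $\mu$ has a bounded density,
\begin{equation}
\label{eq:count}
\E\,n_j(t)\le CNt^d .
\end{equation}

\begin{lemma}
\label{lem:local}
Let $t=t_N>0$ be deterministic. Simultaneously for all $p\in\Pi$ and $j\in\cT$,
\begin{align}
\avg_js_j(p)&\le C\sqrt{B(p)}+K(N^{-1/2}+\eta_N),\label{eq:loc1}\\
\Delta_j(p)&\le C\big(\|r_j(p)\|+s_j(p)\big),\label{eq:loc2}\\
I(p)+t^{-1}\avg_js_j(p)&\ge\tfrac d2\log(1/t)-K,\label{eq:loc3}\\
\|p_j\|_2^{-2}&\le4n_j(t)\quad\text{if }s_j(p)\le t^2/2.\label{eq:loc4}
\end{align}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:kernel},
\begin{equation}
\label{eq:identity}
c\,s_j(p)\le\sum_ip_{ij}\|\phi_i-\phi_j\|^2=2\langle\phi_j,r_j(p)\rangle+\sum_ip_{ij}\|\phi_i\|^2-\|\phi_j\|^2 .
\end{equation}
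By the constraints defining $\Pi$, the last two terms average to $(\mu_c-\mu_t)(\|\phi\|^2)$. This is $O_P(N^{-1/2}+\eta_N)$ and does not depend on $p$, which proves \eqref{eq:loc1}.

Taylor's theorem gives $\|r_j(p)-D\phi(X_j)(X_j-\sum_ip_{ij}X_i)\|\le Cs_j(p)$. Assumption~\ref{as:kernel} gives $\|D\phi(x)h\|\ge c|h|$. Together they prove \eqref{eq:loc2}.

Let $Z_j=\sum_iw_ie^{-|X_i-X_j|^2/t}$. The relative entropy of $p_j$ with respect to $(w_ie^{-|X_i-X_j|^2/t}/Z_j)_i$ is nonnegative. So the left side of \eqref{eq:loc3} is at least $-\avg_j\log Z_j\ge-\log\avg_jZ_j$. Since $w_i\le K/N$ and $\E e^{-|X_i-X_j|^2/t}\le Ct^{d/2}$, we have $\avg_jZ_j\le Kt^{d/2}$.

Finally, if $s_j(p)\le t^2/2$, at least half the mass of $p_j$ lies within distance $t$ of $X_j$. The Cauchy--Schwarz inequality gives \eqref{eq:loc4}.
\end{proof}

Next we compare the two samples. For a fixed, sufficiently large $C_1$, let $\cV$ be the class of functions $(g-g')_+$ on $\cX$, where $g,g'$ are convex, $C_1$-Lipschitz, and bounded by $C_1$. By Bronshtein's theorem \cite{Bronshtein} (see \cite[Corollary 2.7.10]{VW}), $\cV$ has a supremum-norm $s$-net of cardinality at most $\exp(Cs^{-d/2})$ for each $s\le1$. This entropy bound is a standard route to empirical transport rates \cite{MNW}. We need a version adapted to functions with small support. Put
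\[
\varrho(n)=n^{-1/2}\log(en)\quad(d\le4),\qquad\varrho(n)=n^{-2/d}\quad(d\ge5).
\]
For $S\subset\cT$, write $\mu_t(v;S)=\avg_j\mathbf 1\{j\in S\}v(X_j)$. Call $(v,S,\beta)$ \emph{admissible} if $v\in\cV$, $\beta\in[1/N,1]$, $|S|\le\beta N_t$, and $\mu_c(v>0)\le\beta$.

\begin{lemma}
\label{lem:chain}
Simultaneously for all admissible $(v,S,\beta)$,
\[
\mu_t(v;S)\le\mu_c(v)+K\beta\big(\varrho(N\beta)+\eta_N\big).
\]
\end{lemma}

\begin{proof}
For $l\ge0$, let $\bar v_l$ be an element of a fixed $2^{-l}$-net nearest to $v$. Put $v_l=(\bar v_l-2^{-l})_+$ and $v_{-1}=0$. Then $0\le v_l\le v\le v_l+2^{1-l}$ for $l\ge0$. The increment $G=v_l-v_{l-1}$ is bounded by $C2^{-l}$ and vanishes outside $\{v>0\}$. It ranges over a deterministic set of at most $\exp(C2^{ld/2})$ functions.

Let $x_l=A2^{ld/2}$ with $A\ge1$. For each such $G$, Bernstein's inequality shows that, with probability at least $1-Ce^{-x_l}$,
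\[
|(\mu_t-\widetilde\mu_c)(G)|\le C2^{-l}\Big(\sqrt{\frac{\mu(G\ne0)\,x_l}N}+\frac{x_l}N\Big),\qquad
\mu(G\ne0)\le2\widetilde\mu_c(G\ne0)+\frac{Cx_l}N .
\]
By a union bound, these hold for all $l$ and $G$ outside an event whose probability tends to zero as $A\to\infty$, uniformly in $N$. With probability tending to one we also have $\widetilde\mu_c\le2\mu_c$, and then $\widetilde\mu_c(G\ne0)\le2\beta$.

Let $L\ge0$ be the largest integer with $2^{Ld/2}\le N\beta$. For $l\le L$ we have $x_l/N\le A\beta$. Summing the increments yields
\[
\mu_t(v;S)\le2^{1-L}\beta+\mu_t(v_L)\le2^{1-L}\beta+\widetilde\mu_c(v)+K\sqrt{\frac\beta N}\sum_{l=0}^L2^{l(d/4-1)}
\le\widetilde\mu_c(v)+K\beta\varrho(N\beta).
\]
Finally, $\widetilde\mu_c(v)\le(1+K\eta_N)\mu_c(v)$ and $\mu_c(v)\le C\beta$.
\end{proof}

We apply the lemma to upper envelopes. Given affine functions $\ell_j(z)=\langle\vartheta_j,z\rangle-a_j'$ on $\cH$ and a number $R\ge\min_j\|\vartheta_j\|$ with $R>0$, define for $m\ge0$
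\begin{equation}
\label{eq:envelope}
S_m=\{j:\|\vartheta_j\|>2^mR\},\qquad U_m=\max_{j\notin S_m}\ell_j,\qquad U=\max_j\ell_j .
\end{equation}
After division by $2^mR$ and addition of $C_0|x|^2$, both $U_m\circ\phi$ and $U_{m+1}\circ\phi$ are convex and $C$-Lipschitz. Suppose $0\le\delta\le R$, and that $U\circ\phi\le U_0\circ\phi+\delta$ at some point of $\cX$. Then we can subtract a common constant to make both functions bounded by $C$. This fixes the choice of $C_1$ and shows that
\begin{equation}
\label{eq:member}
v_m:=(U_{m+1}\circ\phi-U_m\circ\phi-\delta)_+\quad\text{satisfies}\quad v_m/(2^mR)\in\cV .
\end{equation}
Telescoping up to the first $m$ with $j\notin S_m$ gives
\begin{equation}
\label{eq:telescope}
\ell_j(\phi_j)\le U_0(\phi_j)+\sum_{m:\,j\in S_m}\big(v_m(X_j)+\delta\big).
\end{equation}

\begin{lemma}
\label{lem:lp}
Simultaneously for all $(\vartheta_j)\in\cH^{N_t}$,
\[
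\min_{p\in\Pi}\avg_j\langle\vartheta_j,r_j(p)\rangle\le K(\rho_N+\eta_N)\big(\avg_j\|\vartheta_j\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\avg_j\|\vartheta_j\|^2=1$. Let $p$ solve this linear program. By complementary slackness, there are $a_j'$ such that $\ell_j(\phi_i)=U(\phi_i)$ whenever $p_{ij}>0$. The minimum therefore equals $\avg_j\ell_j(\phi_j)-\mu_c(U\circ\phi)$.

Use \eqref{eq:envelope} with $R=1$, and take $\delta=0$. Some $j$ lies outside $S_0$, and $U=U_0$ at any of its donors, so \eqref{eq:member} applies. If $v_m(X_i)>0$, then control $i$ serves only units in $S_m$. Hence $\mu_c(v_m>0)\le|S_m|/N_t\le4^{-m}$. Also, $S_m$ is empty unless $4^m\le N$. By \eqref{eq:telescope} and the identity $U\circ\phi=U_0\circ\phi+\sum_mv_m$, the minimum is at most
\[
(\mu_t-\mu_c)(U_0\circ\phi)+\sum_{m:\,4^m\le N}\big(\mu_t(v_m;S_m)-\mu_c(v_m)\big).
\]
Apply Lemma~\ref{lem:chain} to $U_0\circ\phi-\min_{\cX}U_0\circ\phi$ with $\beta=1$, and to $2^{-m}v_m$ with $\beta=4^{-m}$. The result is at most
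\[
K\sum_{m:\,4^m\le N}2^{-m}\big(\varrho(N4^{-m})+\eta_N\big).
\]
For $d\ge5$, we have $2^{-m}\varrho(N4^{-m})=N^{-2/d}2^{-m(1-4/d)}$, which is summable. For $d\le4$, each of these $O(\log N)$ terms is at most $N^{-1/2}\log(eN)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
First suppose $\rho_N+\eta_N\le\eps\le C$, and let $\Theta^2=\avg_j\|\theta_j\|^2=B(\hp)/\eps^2$. We show $\Theta=O_P(1)$ by matching the logarithmic terms in an upper and a lower bound, as is done for quadratic entropic transport in \cite{MS}.

For the upper bound we use a block approximation \cite{CDPS,EN}. Let $p^0$ attain the minimum in Lemma~\ref{lem:lp} for $\vartheta=\theta$. Let $R_j$ be the smallest power of two that is at least $\max(1,\|\theta_j\|)$. Label each pair $(i,j)$ by $R_j$ and by its class in Lemma~\ref{lem:labels} for $R=R_j$. Draw $(i,j)$ from $p^0/N_t$. Then draw $(i',j')$ from the same law conditioned on having the label of $(i,j)$, independently given that label. The law of $(i',j)$ has the same marginals, so it equals $p^1/N_t$ for some $p^1\in\Pi$. The two draws are exchangeable, so \eqref{eq:swap} gives
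\[
\avg_j\langle\theta_j,r_j(p^1)-r_j(p^0)\rangle=\tfrac12\,\E\langle\theta_j-\theta_{j'},\phi_i-\phi_{i'}\rangle\le d\eps/8,
\]
where the expectation is over the draws.

The quantity $I(p^1)$ is the mutual information of $i'$ and $j$. They are independent given the label, so $I(p^1)$ is at most the entropy of the label. Spread mass $1/(2R)$ evenly over the labels of level $R$, for $R=1,2,4,\dots$. The total mass is at most one. Bounding entropy by cross entropy gives
\[
I(p^1)\le\avg_j\log\big(CR_j(1+R_j/\eps)^{d/2}\big)\le\tfrac d2\log(1/\eps)+C(1+\Theta).
\]
Substituting $p^1$ in \eqref{eq:linearized} and using Lemma~\ref{lem:lp}, we obtain
\[
\Theta^2+I(\hp)\le\tfrac d2\log(1/\eps)+K(1+\Theta).
\]
On the other hand, \eqref{eq:loc1} and \eqref{eq:loc3} with $t=\eps$ give
\[
I(\hp)\ge\tfrac d2\log(1/\eps)-K(1+\Theta).
\]
Thus $\Theta^2\le K(1+\Theta)$, and $B(\hp)=O_P(\lambda)$.

For general $\lambda\le1$, comparing the optimality inequalities at two regularization levels shows that $B(\hp)$ is nondecreasing in $\lambda$. The case just proved, applied at level $b_N^2\ge\lambda$, gives $B(\hp)=O_P(b_N^2)$. The rest of \eqref{eq:bias} follows from \eqref{eq:loc1} and \eqref{eq:loc2}.

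By Markov's inequality, for a large constant $A$ the event $\{\|r_J\|\le Ab_N,\ s_J\le Ab_N\}$ has probability arbitrarily close to one. On this event, Proposition~\ref{prop:deloc} with $t=Ab_N$, the bound $w_i\le K/N$, and Markov's inequality give the first part of \eqref{eq:var}. The second part follows from \eqref{eq:loc4} and \eqref{eq:count} with $t=\sqrt{2Ab_N}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
(i) By \eqref{eq:taylor}, the conditional mean squared error is at most
\begin{equation}
\label{eq:mse}
M^2\Delta_J^2+C\|\hp_J\|_\infty=O_P\big(b_N^2+N^{-1}(b_N/\lambda)^{d/2}\big).
\end{equation}
For the stated $\lambda$ we have $b_N\asymp\sqrt\lambda$, and both terms have order $N^{-4/(d+4)}$.

(ii) Let $h=N^{-1/(d+4)}$. Take a smooth function $\chi$ supported on $[0,1]^d$ and positive in its interior, with value, gradient, and Hessian bounded by $M$. Let $f_0(x)=h^2\sum_{z\in\mathbb Z^d}\xi_z\chi(x/h-z)$ with independent uniform signs $\xi_z$. Then $f_0\in\cF_M$. The fractional part of $X_J/h$ has a density bounded uniformly in $h$, so $|f_0(X_J)|\ge ch^2$ with probability at least $3/4$.

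Condition on $\bX$, $J$, and all signs except that of the cube containing $X_J$. The two remaining laws of the outcomes have Kullback--Leibler divergence at most $Ch^4n_J(\sqrt d\,h)$. By \eqref{eq:count}, this is at most a constant $C'$ with probability at least $3/4$. In that case any test of the sign has average error at least $e^{-C'}/4$. On the intersection of the two events, a wrong sign of $\widetilde Y_J$ entails an error of at least $ch^2$.

(iii) If $N\lambda^{d/4}\to\infty$, then $b_N\asymp\sqrt\lambda$, so sufficiency follows from \eqref{eq:mse}.

Suppose $N\lambda^{d/4}$ is bounded along a subsequence. There $b_N=O(N^{-2/d})$, and \eqref{eq:var} gives $\|\hp_J\|_2^{-2}=O_P(1)$. Let $Z=\hY_J-f_0(X_J)$. Given $\bX$ and $J$, Assumption~\ref{as:noise} yields $\E Z^2\ge c\|\hp_J\|_2^2$ and $\E Z^4\le C(\E Z^2)^2$, whatever the bias. By the Paley--Zygmund inequality, $|Z|\ge c\|\hp_J\|_2$ with conditional probability at least $c$. So $Z$ does not tend to zero in probability for any $f_0$.

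Finally, suppose the method is consistent. Apply this to the zero function, the coordinate functions, and $|x|^2$. The biases for these functions tend to zero in probability, and $s_J$ is a linear combination of them with bounded coefficients. As $s_j$ is bounded, $\avg_js_j=O_P(t_N)$ for some deterministic $t_N\to0$. By \eqref{eq:loc3}, $I(\hp)\to\infty$ in probability. Comparison with the coupling $p_{ij}=w_i$ gives $\lambda I(\hp)\le C$. Hence $\lambda\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ci}}

\begin{proof}
Since $\rho_N\ge N^{-2/d}$ for large $N$, we have $n:=N\lambda^{d/4}\to\infty$. By Theorem~\ref{thm:weights}, both $\|\hp_J\|_\infty$ and $\|\hp_J\|_2^2$ have exact order $1/n$ in probability. Thus $\kappa:=\|\hp_J\|_\infty/\|\hp_J\|_2=O_P(n^{-1/2})$.

Condition on $\bX$ and $J$, and let $\tau^2=\sum_i\hp_{iJ}^2\operatorname{Var}(e_i\mid\bX)\asymp\|\hp_J\|_2^2$. By the Berry--Esseen theorem, the distribution function of $\tau^{-1}\sum_i\hp_{iJ}e_i$ is uniformly within $C\kappa$ of $\Phi$. The variable $\tau^{-2}\sum_i\hp_{iJ}^2e_i^2$ has mean one and variance at most $C\kappa^2$. Write
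\[
Y_i-\hY_J=e_i+\big(f_0(X_i)-f_0(X_J)\big)+\big(f_0(X_J)-\hY_J\big).
\]
The triangle inequality gives
\[
\tau^{-1}\Big|\se_J-\Big(\sum_i\hp_{iJ}^2e_i^2\Big)^{1/2}\Big|\le CM\Big(\frac{\|\hp_J\|_\infty\,s_J}{\|\hp_J\|_2^2}\Big)^{1/2}+C|\hY_J-f_0(X_J)|.
\]
By \eqref{eq:bias} and \eqref{eq:mse}, the conditional mean of the right side is $o_P(1)$, uniformly over $\cF_M$. So $\se_J/\tau\to1$, which proves (i).

Part (ii) follows from (i) and \eqref{eq:taylor}, and the length is $O_P(\sqrt\lambda+n^{-1/2})$. In (iii), $\Delta_J/\tau=O_P(\sqrt{n\lambda})=o_P(1)$, so both the bias and the term $A\Delta_J$ are negligible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}

The main step shows that very few units have an imbalance much larger than $\sqrt\lambda$. Markov's inequality is far too weak for this purpose. We instead test the marginal constraint against the part of the envelope $U$ that is generated by badly balanced units.

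\begin{lemma}
\label{lem:tail}
Under Assumption~\ref{as:low}, if $\lambda\asymp N^{-4/(d+4)}$, there is $R_*=O_P(\log N)$ such that
\[
\avg_j\mathbf 1\{\|\theta_j\|>R_*\}=O_P(\eps^2\log^3N).
\]
\end{lemma}

\begin{proof}
Here $\eps^{2+d/2}\asymp1/N$ and $\eta_N=o(\eps)$.

\emph{Step 1: comparison of the samples.} We claim that for all admissible $(v,S,\beta)$ and all $m\ge0$,
\begin{equation}
\label{eq:offset}
\mu_t(v;S)\le\mu_c(v)+K\eps\big(2^m\beta+2^{-m}\eps^2\log^2N\big).
\end{equation}
For $d\ge4$ and any $s>0$,
\[
\beta\varrho(N\beta)\le s\beta+Cs^{1-d/2}N^{-1}\log^2N .
\]
For $d=4$ this is the inequality of arithmetic and geometric means. For $d\ge5$, distinguish whether $N\beta\ge s^{-d/2}$. Taking $s=2^m\eps$ and applying Lemma~\ref{lem:chain} proves \eqref{eq:offset}.

For $d\le3$, let $\nu_c$ be the unweighted empirical law of the controls. Let $W$ be the larger of the $\infty$-Wasserstein distances $W_\infty(\mu_t,\mu)$ and $W_\infty(\nu_c,\nu)$. For densities bounded above and away from zero on a bounded connected Lipschitz domain, \cite[Theorem 1.1]{GTS} gives $W=O_P(N^{-1/2}\log^{3/4}N)$ if $d=2$ and $W=O_P((\log N/N)^{1/3})$ if $d=3$. If $d=1$, the Dvoretzky--Kiefer--Wolfowitz inequality gives $W=O_P(N^{-1/2})$. In each case $W=O_P(\eps)$. The function $v$ is $2C_1$-Lipschitz, and $\omega$ is Lipschitz and bounded below. Therefore
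\[
\mu_t\big((v-4C_1W)_+\big)\le\nu\big(\omega\,(v-2C_1W)_+\big)\le\nu_c\big((\omega+CW)v\big)\le(1+K\eps)\mu_c(v).
\]
Since $|S|\le\beta N_t$ and $\mu_c(v)\le C\beta$, this gives $\mu_t(v;S)\le\mu_c(v)+K\eps\beta$, and hence \eqref{eq:offset}.

\emph{Step 2: a recursion for the tail.} Let $\Gamma(R)=\avg_j\|\theta_j\|^2\mathbf 1\{\|\theta_j\|>R\}$. By Theorem~\ref{thm:weights}, $\Gamma(0)=O_P(1)$. We may therefore assume $\min_j\|\theta_j\|\le\log N$, and also $\eps\le1/4$. Fix any $R\ge\log N$. Use \eqref{eq:envelope} with $\ell_j(z)=\langle\theta_j,z\rangle-a_j$ from \eqref{eq:gibbs}, and define $v_m$ as in \eqref{eq:member} with $\delta=4\eps\log N$. Put $\beta_m=|S_m|/N_t$. Since $\|\theta_j\|\le C/\eps$, at most $C\log N$ of the sets $S_m$ are nonempty, and $v_m=0$ for the others.

Let $D_{ij}=U(\phi_i)-\ell_j(\phi_i)\ge0$, and call $(i,j)$ \emph{good} if $D_{ij}\le\delta$. By \eqref{eq:gibbs}, $\max_jq_{ij}\le N$, so $q_{ij}\le Ne^{-D_{ij}/\eps}$. Under the law $\hp/N_t$, the pairs that are not good thus have mass at most $N^{-3}$, and they contribute at most $\delta N^{-3}$ to the mean of $D_{ij}$. In particular, every treated unit belongs to a good pair, so \eqref{eq:member} applies. If $(i,j)$ is good and $j\notin S_m$, then $v_m(X_i)=0$. Hence $\mu_c(v_m>0)\le\beta_m+N^{-3}\le2\beta_m$ whenever $S_m$ is nonempty.

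Let $T=\avg_j\mathbf 1\{j\in S_0\}(\ell_j-U_0)(\phi_j)$. Combine \eqref{eq:telescope} with \eqref{eq:offset}, applied to $v_m/(2^mR)$ and $\beta=\min(1,2\beta_m)$. Since $\delta\le4\eps R$, we get
\begin{equation}
\label{eq:treatedside}
T\le\sum_m\mu_c(v_m)+K\eps R\Big(\sum_m4^m\beta_m+\eps^2\log^3N\Big).
\end{equation}

For the control side, $\sum_mv_m(X_i)\le(U-U_0)(\phi_i)$, and the sum vanishes if $(i,j)$ is good for some $j\notin S_0$. So for every pair,
\[
\sum_mv_m(X_i)\le\mathbf 1\{j\in S_0\}\big((\ell_j-U_0)(\phi_i)+\delta\big)+\mathbf 1\{D_{ij}>\delta\}D_{ij}.
\]
The function $\ell_j-U_0$ is concave on $\cH$, the envelope $U_0$ is $R$-Lipschitz, and $\sum_i\hp_{ij}\phi_i=\phi_j-\eps\theta_j$. By Jensen's inequality,
\[
\sum_i\hp_{ij}(\ell_j-U_0)(\phi_i)\le(\ell_j-U_0)(\phi_j-\eps\theta_j)\le(\ell_j-U_0)(\phi_j)-\eps\|\theta_j\|(\|\theta_j\|-R).
\]
Integrating the pairwise bound against $\hp/N_t$ therefore gives
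\begin{equation}
\label{eq:controlside}
\sum_m\mu_c(v_m)\le T-\eps\avg_j\|\theta_j\|(\|\theta_j\|-R)_++\delta\beta_0+\delta N^{-3}.
\end{equation}
Add \eqref{eq:treatedside} and \eqref{eq:controlside}, and use $\sum_m4^m\beta_m\le\frac43\Gamma(R)/R^2$. With a single $K$ for all $R\ge\log N$, we obtain
\begin{equation}
\label{eq:recursion}
\avg_j\|\theta_j\|(\|\theta_j\|-R)_+\le\frac KR\big(\Gamma(R)+R^2\eps^2\log^3N\big).
\end{equation}

\emph{Step 3: iteration.} Fix the $K$ of \eqref{eq:recursion}. With probability tending to one, $4K\le\log N\le R$. If $\|\theta_j\|>R+4K$, then $\|\theta_j\|-R\ge(2K/R)\|\theta_j\|$. So \eqref{eq:recursion} implies
\[
\Gamma(R+4K)\le\tfrac12\big(\Gamma(R)+R^2\eps^2\log^3N\big).
\]
Iterate $\lceil\log_2N\rceil$ times from $R=\log N$, and let $R_*$ be the final value. Then $R_*=O_P(\log N)$ and $\Gamma(R_*)\le\Gamma(0)/N+R_*^2\eps^2\log^3N$. Dividing by $R_*^2$ completes the proof.
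\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
(i) Let $h=N^{-1/(d+4)}$ and $p\in\Pi$. If $B(p)\ge h^4$, then $Q(p)\ge h^4$. Otherwise, \eqref{eq:loc1} gives $\avg_js_j(p)\le C_2h^2$, on an event that does not depend on $p$ and whose probability tends to one. Put $t=\sqrt{8C_2}\,h$. At least three quarters of the treated units have $s_j(p)\le t^2/2$. By \eqref{eq:count}, at least three quarters have $n_j(t)\le KNh^d=Kh^{-4}$. At least half have both properties, and for these \eqref{eq:loc4} gives $\|p_j\|_2^2\ge h^4/(4K)$. This proves the bound on $Q$.

The set $\Pi$ does not depend on the kernel, so this bound also holds with the linear kernel. For that kernel, $B(p)$ is the sum of the average squared biases of the $d$ coordinate functions. The largest of the $d$ risks is thus at least $B(p)/d+c\avg_j\|p_j\|_2^2\ge cQ(p)$.

(ii) Apply Proposition~\ref{prop:deloc} with $t=\eps R_*$. For the remaining units, use $\|\hp_j\|_\infty\le1$ and Lemma~\ref{lem:tail}. This gives
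\[
\avg_j\|\hp_j\|_2^2\le\avg_j\|\hp_j\|_\infty\le\frac KN\Big(1+\frac{R_*}\eps\Big)^{d/2}+K\eps^2\log^3N=O_P(\eps^2\log^\gamma N).
\]
Together with $B(\hp)=O_P(\eps^2)$, this bounds $Q(\hp)$.

If $\|f_0\|\le M$, the bias of $\hY_j$ is at most $M\|r_j\|$, so the mean squared error is at most $CQ(\hp)$. For $f_0\in\cF_M$, the same conclusion follows from \eqref{eq:taylor} and \eqref{eq:loc2} once $s_j\le C\|r_j\|$. If $k(x,x)$ is constant, this inequality follows from \eqref{eq:identity}. If $\cH$ contains the quadratic polynomials, then $y\mapsto|y-X_j|^2$ has norm at most $C$ in $\cH$, and its inner product with $-r_j$ equals $s_j$.
\end{proof}

\end{document}
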